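\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath,mathtools}

\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\PK}{\mathrm{PK}}
\newcommand{\SK}{\mathcal{SK}}
\newcommand{\BK}{\mathcal{BK}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\last}{\mathrm{last}}
\newcommand*\ub[1]{\overline{#1}}
\newcommand*\lb[1]{\underline{#1}}

\begin{document}

\title{On the prekernel of interval games and the universality of the nucleolus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a cooperative interval game, the worth of each coalition is only known to
lie in an interval. We ask which payoffs the prekernel can assign when every
selection of such a game is convex, so that its prekernel is its nucleolus.

Our main result is that the nucleolus is universal. Every continuous piecewise
affine function on $[0,1]$ with rational slopes is the payoff of a player in a
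convex game in which only the worth of the grand coalition varies. The theorem
extends to several players and several uncertain coalitions. Consequently, the
possible payoffs of a group of players can form any nonempty connected finite
union of rational polytopes. For games listed by their dividends, it is NP-hard
to decide whether a player's payoff is uncertain at all.

In contrast, a complete payoff vector of a selection convex game is possible
exactly when it is efficient and passes an interval test for each pair of
players. This leads to an axiomatization in the style of Peleg, which answers a
question of Bok.
\end{abstract}

\section{Introduction}

The worths of coalitions are usually estimates. Before players agree on a
sharing rule, they will want to know what it may give them once the true worths
are revealed. Cooperative interval games \cite{gokphd} are a simple model for
this question, and the possible true games are called \emph{selections}
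\cite{BH15}.

Bok \cite{bok} studied interval games all of whose selections are convex. He
also showed that the Shapley payoffs of a player over all selections fill the
interval given by a closed formula of Han, Sun and Xu \cite{han}. As a problem
for future research, he proposed to define a prekernel for interval games and to
axiomatize it as Peleg \cite{peleg} did for classical games. To our knowledge,
this has not been done. The closest work we know is by \v{C}ern\'{y}
\cite{cerny}, who considers unions of prekernels and nucleoli over the
extensions of minimal incomplete games.

Convex games look like the most favorable case. Their prekernel consists of the
nucleolus alone \cite{mps} and can be computed in polynomial time
\cite{fkk,mss}. It is known that a player can lose when the grand coalition
becomes richer. This was discovered by Megiddo \cite{megiddo}, and Hokari
\cite{hokari} gave a convex example. We show that much more is true. Apart from
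being piecewise affine with rational slopes, the payoffs of a fixed number of
players obey no law at all, provided that the number of other players is not
restricted.

\paragraph{Our results.} The paper has three parts.
\begin{itemize}
\item Section \ref{sec:coincidence} introduces two prekernels of an interval
game, one based on selections and one on interval arithmetic. They coincide for
selection convex games (Theorem \ref{thm:coincidence}). They can differ for
convex interval games in the sense of \cite{gokconvex}.
\item Section \ref{sec:universality} contains the main result, the universality
of the nucleolus (Theorem \ref{thm:main}). For selection convex games with
rational bounds, we deduce exactly which sets arise as the possible payoffs of a
group of players. We also show that the range of one player's payoff is NP-hard
to compute when the game is listed by its dividends.
\item Section \ref{sec:axioms} solves the problem from \cite{bok}. We axiomatize
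the first prekernel on selection convex games and the second one on all interval
games.
\end{itemize}

\section{Preliminaries}

\subsection{Classical cooperative games}

A \emph{game} on a finite nonempty set $N\subseteq\mathbb N$ of $n$ players is a
function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^N$ we
write $x(S)=\sum_{i\in S}x_i$. The \emph{core} consists of all $x$ with
$x(N)=v(N)$ and $x(S)\ge v(S)$ for every $S$. See \cite{ps} for background.

\paragraph{Classes.} A game is \emph{convex} if
$v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T$. For $T\neq\emptyset$, the
\emph{unanimity game} $u_T$ has $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$
otherwise. The coefficients of a game in the basis of unanimity games are its
\emph{dividends}. A game with nonnegative dividends is \emph{positive}, and
positive games are convex. We call $r$ a \emph{veto player} if $v(S)=0$ whenever
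$r\notin S$.

\paragraph{Solution concepts.} For distinct players $i,j$, the \emph{surplus} of
$i$ over $j$ is
$$s_{ij}(v,x)\coloneqq\max\{v(S)-x(S) \mid i\in S,\ j\notin S\}.$$

\begin{definition}\emph{(Prekernel)} The prekernel of $v$ is
$$\PK(v)\coloneqq\{x\in\mathbb R^N\mid x(N)=v(N),\
s_{ij}(v,x)=s_{ji}(v,x)\text{ for all }i\ne j\}.$$
\end{definition}

The next theorem is all that we need to know about the nucleolus
\cite{schmeidler}.

\begin{theorem}\label{thm:mps}\emph{(Maschler, Peleg and Shapley \cite{mps}; see
\cite[Chapter 5]{ps})} Every game has a nonempty prekernel. The prekernel of a
convex game $v$ is a single point, the nucleolus $\nu(v)$, and this point lies
in the core.
\end{theorem}

\subsection{Piecewise affine maps}

A continuous map on a convex polyhedron is \emph{piecewise affine} if its domain
is a finite union of polyhedra on each of which it is affine. It has
\emph{rational slopes} if the linear parts of these affine maps can be chosen
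rational. The following fact is classical (cf.\ \cite{kohlberg}).

\begin{lemma}\label{lem:pl}
On the cone of convex games, $\nu$ is piecewise affine with rational slopes, and
its graph is a finite union of rational polyhedral cones.
\end{lemma}
\begin{proof}
Prescribe, for each ordered pair $(i,j)$, a coalition attaining $s_{ij}$. The
pairs $(v,x)$ which respect this choice and have $v$ convex and $x\in\PK(v)$
form a rational polyhedral cone. These finitely many cones cover the graph. Two
points of a cone with the same $v$ are equal by Theorem \ref{thm:mps}. Hence the
span of the cone is the graph of a rational linear map on a subspace. The
projections of the cones are closed, so $\nu$ is continuous. \qed
\end{proof}

\subsection{Cooperative interval games}

Intervals $X=[\lb X,\ub X]$ are closed and bounded, and \emph{degenerate} if
$\lb X=\ub X$. Moore's subtraction is
$X\ominus Y\coloneqq[\lb X-\ub Y,\ub X-\lb Y]$.

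\begin{definition}\emph{(Interval game, selection)} An interval game $w$ assigns
an interval $w(S)=[\lb w(S),\ub w(S)]$ to each $S\subseteq N$, with
$w(\emptyset)=[0,0]$. A selection of $w$ is a game $v$ with $v(S)\in w(S)$ for
all $S$. The selections form the set $\Sel(w)$.
\end{definition}

We identify classical games with interval games having only degenerate
intervals. The class of all interval games is denoted by $\mathrm{IG}$.

\begin{definition}\emph{(Two notions of convexity)} An interval game $w$ is
selection convex if every selection is convex. These games form the class
$\mathrm{SeCIG}$. It is a convex interval game if $\lb w$, $\ub w$ and
$\ub w-\lb w$ are convex.
\end{definition}

Two coalitions are \emph{incomparable} if neither contains the other.

\begin{theorem}\label{thm:secig}\emph{(\cite{BH15}, \cite[Theorem 3]{bok})} An
interval game $w$ is selection convex if and only if all incomparable $S,T$
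satisfy
$$\ub w(S)+\ub w(T)\le\lb w(S\cup T)+\lb w(S\cap T).$$
\end{theorem}

\section{Prekernel coincidence}
\label{sec:coincidence}

As with the core, there are two natural ways to carry the prekernel over to
interval games.

\begin{definition}\emph{(Selection prekernel)} The selection prekernel of $w$ is
$$\SK(w)\coloneqq\bigcup\{\PK(v)\mid v\in\Sel(w)\}.$$
\end{definition}

\begin{definition}\emph{(Bilateral prekernel)} Let
$s_{ij}(w,x)\coloneqq[s_{ij}(\lb w,x),s_{ij}(\ub w,x)]$. The bilateral prekernel
of $w$ is
$$\BK(w)\coloneqq\{x\in\mathbb R^N\mid x(N)\in w(N),\
0\in s_{ij}(w,x)\ominus s_{ji}(w,x)\text{ for all }i\ne j\}.$$
\end{definition}

The condition on pairs can be rewritten as
\begin{equation}\label{eq:pair}
s_{ij}(\lb w,x)\le s_{ji}(\ub w,x)\quad\text{for all }i\neq j.
\end{equation}

Clearly $\SK(w)\subseteq\BK(w)$. In $\BK(w)$ each pair of players may use its own
selection to justify $x$, while in $\SK(w)$ one selection has to serve all pairs.
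In particular, the two sets are equal for $n\le2$.

For interval linear systems, the analogous equality is the Oettli--Prager theorem
\cite{op}. It holds because each uncertain number occurs in one equation only.
Here the worth of $S$ occurs in $|S|(n-|S|)$ equations.

\subsection{Positive results}

\begin{theorem}\label{thm:coincidence}
Every selection convex interval game $w$ satisfies $\SK(w)=\BK(w)$.
\end{theorem}

The proof uses uncrossing of coalitions, a technique also behind Theorem
\ref{thm:mps}. All families in this subsection consist of nonempty proper
subsets of $N$. We say that a family $\mathcal H$ \emph{answers} a family
$\mathcal L$ if for all $S\in\mathcal L$, $i\in S$ and $j\notin S$ there is
$T\in\mathcal H$ with $j\in T$ and $i\notin T$. A family is \emph{reversible} if
it answers itself. A union of reversible families is reversible.

\begin{lemma}\label{lem:uncross}
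Let $\mathcal L\subseteq\mathcal U$ and let $\mathcal U$ answer $\mathcal L$.
Suppose that whenever $T,T'\in\mathcal U$ are incomparable,
$T\cap T'\ne\emptyset$ and $T\cup T'\ne N$, at least one of $T\cap T'$ and
$T\cup T'$ is in $\mathcal L$. Then there is a reversible family $\mathcal H$
with $\mathcal L\subseteq\mathcal H\subseteq\mathcal U$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be a minimal family between $\mathcal L$ and $\mathcal U$ which
answers $\mathcal L$. Suppose that it is not reversible. Then there are players
$k,l$ such that some member of $\mathcal H$ contains $l$ but not $k$, while
\begin{equation}\label{eq:kl}
\text{every member of $\mathcal H$ containing $k$ contains $l$.}
\end{equation}
A coalition \emph{splits} if it contains exactly one of $k,l$. No member of
$\mathcal L$ splits, since either that member or an answer to it would violate
\eqref{eq:kl}. Let $\mathcal H'$ consist of the members of $\mathcal H$ which do
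not split. Then $\mathcal L\subseteq\mathcal H'\subsetneq\mathcal H$. We reach a
contradiction by showing that $\mathcal H'$ answers $\mathcal L$.

Let $S\in\mathcal L$, $i\in S$ and $j\notin S$. Take $T\in\mathcal H$ with
$j\in T$ and $i\notin T$. We may assume that $T$ splits, so $l\in T$ and
$k\notin T$. As $S$ does not split, there are two cases.

\emph{Case $k,l\notin S$.} There is $T'\in\mathcal H$ with $k\in T'$ and
$i\notin T'$. By \eqref{eq:kl} we have $l\in T'$, so $T'\in\mathcal H'$. If
$j\in T'$, we are done. Otherwise
$$j\in T\setminus T',\quad k\in T'\setminus T,\quad l\in T\cap T',\quad
i\notin T\cup T'.$$
The hypothesis applies to $T,T'$, and $T\cap T'$ splits. Hence
$T\cup T'\in\mathcal L\subseteq\mathcal H'$. This coalition contains $j$ but not
$i$.

\emph{Case $k,l\in S$.} There is $T'\in\mathcal H$ with $j\in T'$ and
$l\notin T'$. By \eqref{eq:kl} we have $k\notin T'$, so $T'\in\mathcal H'$. If
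$i\notin T'$, we are done. Otherwise
$$l\in T\setminus T',\quad i\in T'\setminus T,\quad j\in T\cap T',\quad
k\notin T\cup T'.$$
Now $T\cup T'$ splits, so $T\cap T'\in\mathcal L\subseteq\mathcal H'$. This
coalition contains $j$ but not $i$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:coincidence}]
Let $n\ge2$ and $x\in\BK(w)$. Let $A$ be the set of the numbers $\lb w(S)-x(S)$
for $\emptyset\ne S\subsetneq N$. For $\alpha\in A$, define
$$\mathcal L_\alpha\coloneqq\{S\mid\lb w(S)-x(S)\ge\alpha\},\qquad
\mathcal U_\alpha\coloneqq\{S\mid\ub w(S)-x(S)\ge\alpha\}.$$
By \eqref{eq:pair}, $\mathcal U_\alpha$ answers $\mathcal L_\alpha$. For
incomparable $T,T'\in\mathcal U_\alpha$, Theorem \ref{thm:secig} gives
$$\big(\lb w(T\cup T')-x(T\cup T')\big)+\big(\lb w(T\cap T')-x(T\cap T')\big)
\ge2\alpha,$$
so one of the two terms is at least $\alpha$. Lemma \ref{lem:uncross} therefore
yields a reversible family $\mathcal H_\alpha$ between $\mathcal L_\alpha$ and
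$\mathcal U_\alpha$. Replacing $\mathcal H_\alpha$ by
$\bigcup_{\beta\ge\alpha}\mathcal H_\beta$ preserves these properties and makes
the families nested.

Define $v(\emptyset)\coloneqq0$, $v(N)\coloneqq x(N)$, and otherwise
$$v(S)\coloneqq x(S)+\max\{\alpha\in A\mid S\in\mathcal H_\alpha\}.$$
The inclusions $\mathcal L_\alpha\subseteq\mathcal H_\alpha$ show that the
maximum exists and that $v(S)\ge\lb w(S)$. The inclusions
$\mathcal H_\alpha\subseteq\mathcal U_\alpha$ give $v(S)\le\ub w(S)$. Thus
$v\in\Sel(w)$.

All surpluses $s_{ij}(v,x)$ lie in $A$. For $\alpha\in A$, we have
$s_{ij}(v,x)\ge\alpha$ exactly when some member of $\mathcal H_\alpha$ contains
$i$ but not $j$. By reversibility, this condition is symmetric in $i$ and $j$.
Hence $x\in\PK(v)$. \qed
\end{proof}

\begin{corollary}\label{cor:test}
Let a selection convex game with rational bounds be given by an oracle for its
intervals. One can decide in oracle polynomial time whether a given rational
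vector is the nucleolus of some selection.
\end{corollary}
\begin{proof}
Both sides of \eqref{eq:pair} are maxima of supermodular functions on the subsets
of $N\setminus\{i,j\}$. Such maxima are computable in oracle polynomial time
\cite{gls}. \qed
\end{proof}

\subsection{Negative results}

The other notion of convexity is not sufficient.

\begin{proposition}\label{prop:cig}
There is a convex interval game $w$ with four players and $\SK(w)\ne\BK(w)$.
\end{proposition}
\begin{proof}
Let $a=(-1,-5,-5,-5)$ and $b=(-1,-2,1,-2)$. Put $\lb w(S)\coloneqq a(S)$ and
$\ub w(S)\coloneqq b(S)+4u_N(S)$. This is a convex interval game with
$0\in w(N)$.

For $i\ne1$ we have $s_{ij}(\lb w,0)=-5$, and all values of $\ub w$ are at least
$-5$. Further, $s_{1j}(\lb w,0)=-1\le\ub w(\{j\}\cup\{3\})\le s_{j1}(\ub w,0)$.
So the zero vector is in $\BK(w)$.

Suppose that $0\in\PK(v)$ for a selection $v$. Since $v(\{1\})=-1$, we get
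$s_{21}(v,0)\ge-1$. Among the coalitions containing $2$ but not $1$, only
$\{2,3\}$ can reach $-1$, so $v(\{2,3\})=-1$. Then $s_{34}(v,0)\ge-1$, whereas
$s_{43}(v,0)\le s_{43}(\ub w,0)=-2$, a contradiction. \qed
\end{proof}

\section{Universality of the nucleolus}
\label{sec:universality}

Theorem \ref{thm:coincidence} describes complete payoff vectors. We now look at
the payoffs of a few players only.

Let $d\ge0$ and $\Omega\coloneqq[0,1]^{d+1}$. We say that $w$ has \emph{uncertain
coalitions} $S_0,\dots,S_d$ if these coalitions are distinct, their intervals
have length one, and all other intervals are degenerate. The selections of $w$
are then the games $v_t$ with $v_t(S_i)=\lb w(S_i)+t_i$, where
$t=(t_0,\dots,t_d)\in\Omega$.

\begin{definition}\emph{(Circuit)} A circuit is a finite sequence of functions on
$\Omega$, called gates. Each gate is a coordinate $t_i$, a real constant, or one
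of $f+f'$, $-f$, $\min(f,f')$ and $f/q$, where $f,f'$ are earlier gates and
$q\ge2$ is an integer. The size of a circuit is its number of gates, where a
division by $q$ counts $q$ times. A circuit computes $F:\Omega\to\mathbb R^m$ if
$F_1,\dots,F_m$ are among its gates.
\end{definition}

\begin{theorem}\label{thm:main}\emph{(Universality)} For every map
$F:\Omega\to\mathbb R^m$, the following are equivalent.
\begin{enumerate}
\item The map $F$ is piecewise affine with rational slopes.
\item There are a selection convex game with uncertain coalitions
$S_0,\dots,S_d$ and distinct players $i_1,\dots,i_m$ such that
$$\big(\nu_{i_1}(v_t),\dots,\nu_{i_m}(v_t)\big)=F(t)\quad\text{for all }
t\in\Omega.$$
\item Assertion 2 holds for $F$ plus a constant vector, with $S_0=N$ and with all
selections being positive games with a common veto player.
\end{enumerate}
If $F$ is computed by a circuit of size $s$, then $O(s+d+m)$ players suffice.
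\end{theorem}

For $d=0$, only the worth of the grand coalition moves. By uniform approximation,
the changes in the payoffs of $m$ players of a positive game can then follow any
continuous curve starting at the origin, as closely as we wish.

We prove the theorem by translating circuits into a restricted kind of program,
and programs into games.

\subsection{From circuits to programs}

\begin{definition}\emph{(Program)} A program is a sequence of $p\ge d$ steps.
Step $k$ has an integer size $q_k\ge1$, an address $\pi(k)\in\{0,\dots,k-1\}$ and
a real constant $b_k$. It is either plain or folding. We require the following.
\begin{itemize}
\item Steps $1,\dots,d$ are plain, with size $1$, address $0$ and constant $0$.
\item If step $k$ is folding, then $k\ge2$, step $k-1$ is plain, $q_k=1$,
$\pi(k)=k-1$ and $b_k=0$.
\end{itemize}
\end{definition}

Put $\tau_k\coloneqq t_k$ for $1\le k\le d$ and $\tau_k\coloneqq0$ for $k>d$. A
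program defines functions on $\Omega$ by $g_0\coloneqq t_0$ and
\begin{align}
\rho_k&\coloneqq\begin{cases}
\min(g_{\pi(k)},g_{\pi(k)+1})&\text{if $\pi(k)+1<k$ and step $\pi(k)+1$ is
folding,}\\
g_{\pi(k)}&\text{otherwise,}\end{cases}\label{eq:rho}\\
z_k&\coloneqq\frac{\rho_k+b_k-\tau_k}{q_k+1},\qquad
g_k\coloneqq g_{k-1}-q_kz_k.\label{eq:z}
\end{align}
In the game, step $k$ will be a team of $q_k$ players. Each of them receives
$z_k$ on top of a fixed amount, and $g_k$ is what remains of $t_0$ after the
first $k$ teams are paid.

\begin{lemma}\label{lem:program}
Let $F$ be computed by a circuit of size $s$. Then there is a program with
$\sum_kq_k=O(s+d+m)$ whose last $m$ steps have the functions $z_k$ equal to
$F_1,\dots,F_m$. If all gates are bounded in absolute value by $B\ge1$, then all
$z_k$ and $b_k$ are $O(B+d)$ in absolute value.
\end{lemma}
\begin{proof}
We start with steps $1,\dots,d$ and append further steps. Throughout, $p$ is the
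current number of steps, and new steps are plain with constant $0$ unless stated
otherwise.

An address $a\le p$ \emph{holds} the function $\min(g_a,g_{a+1})$ if step $a+1$
exists and is folding, and it holds $g_a$ otherwise. A new step $k$ with address
$a$ \emph{reads} this function as $\rho_k$. Appending a plain step does not
change what the existing addresses hold. Appending a folding step changes this
only for address $p$.

A \emph{reset} consists of two steps of size one, both with address $p$. Each has
$z_k=g_p/2$, so $g_{p+2}=0$. If some plain steps follow a reset, the last address
holds
$$-\sum_k\frac{q_k}{q_k+1}(\rho_k+b_k),$$
where the sum is over these steps. Suppose that $f$ and $f'$ are held. After a
reset, we can obtain at the last address
\begin{itemize}
\item $-f$, by two steps of size one reading $f$,
\item $-f-f'$, by two such steps for each of $f$ and $f'$,
\item $-\frac{q-1}{q}f$, by one step of size $q-1$ reading $f$,
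\item a constant $c$, by one step of size one with $b_k=-2c$, reading the zero
left by the reset.
\end{itemize}
Combining these operations gives $f+f'$ and $f/q=f-\frac{q-1}qf$. It also gives
the coordinates, since $t_0=g_0$ and $t_i=g_0+2(g_i-g_{i-1})$ for $1\le i\le d$.

For minima, make a new copy $-(-f)$ of $f$, so that $g_p=f$, and append a folding
step. Then $g_{p+1}=f/2$, and the address of the copy now holds
$$\min(f,f/2)=\tfrac12\big(f+\min(f,0)\big).$$
The original $f$ is still held. So we can obtain $\min(f,0)$ for any held $f$,
and hence $\min(f,f')=f'+\min(f-f',0)$.

In this way we obtain all gates and then $2F_1,\dots,2F_m$. We finish with $m$
steps of size one reading these functions. Each gate costs steps of total size
$O(1)$, or $O(q)$ for a division by $q$. The functions $g_0,\dots,g_d$ are
$O(1+d)$, and the values inside each operation are bounded by a constant multiple
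of a bound on its operands and its result. \qed
\end{proof}

\subsection{From programs to games}

Arin and Feltkamp \cite{af} showed that the nucleolus of a game with a veto
player can be found by successively fixing the payoffs of the other players. We
design a positive game in which this succession runs a given program. The
verification uses only Theorem \ref{thm:mps}.

Fix a program with $p\ge1$ steps. Take disjoint \emph{teams} $T_1,\dots,T_p$ with
$|T_k|=q_k$, where $T_k=\{k\}$ for $k\le d$. Put
$$P_k\coloneqq T_1\cup\dots\cup T_k,\qquad P_0\coloneqq\emptyset,\qquad
D_k\coloneqq T_k\cup P_{\pi(k)}.$$
The player set is $N\coloneqq P_p\cup\{r\}$, where $r$ is a new player.

Let $K\ge1$ be an integer bounding all $|b_k|$ and all $|z_k|$ on $\Omega$, and
let $\Lambda\coloneqq3n^2K$. For $j\in T_k$, let $\gamma_j\coloneqq nK$ if step
$k$ is plain and $\gamma_j\coloneqq0$ if it is folding, and let
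$h_j\coloneqq k\Lambda+\gamma_j$. Further, define
$$a_0\coloneqq0,\qquad a_k\coloneqq k\Lambda+b_k-\gamma(D_k),\qquad
A_j\coloneqq\{r\}\cup\bigcup\{T_k\mid j\in D_k\}.$$
Our games are
\begin{align}
v&\coloneqq\sum_{k=1}^p(a_k-a_{k-1})\,u_{N\setminus P_{k-1}}
+\sum_{j\in P_p}h_j\,u_{A_j},\label{eq:game}\\
v_t&\coloneqq v+t_0u_N+\sum_{i=1}^dt_i\,(u_{N\setminus\{i\}}-u_N).\notag
\end{align}
The game $v_t$ arises from $v$ by adding $t_0$ to the worth of $N$ and $t_i$ to
the worth of $N\setminus\{i\}$. So the games $v_t$ are the selections of an
interval game with uncertain coalitions
$N,N\setminus\{1\},\dots,N\setminus\{d\}$.

\begin{lemma}\label{lem:game}
For every $t\in\Omega$, the game $v_t$ is positive, $r$ is a veto player, and
$$\nu_j(v_t)=k\Lambda+z_k(t)\quad\text{for all $k$ and all }j\in T_k.$$
\end{lemma}
\begin{proof}
Since $0\le\gamma(D_k)\le n^2K$, we have $a_1\ge\Lambda-K-n^2K\ge d$ and
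$a_k-a_{k-1}\ge\Lambda-2K-n^2K\ge0$. The term $a_1u_N$ of \eqref{eq:game} absorbs
the terms $-t_iu_N$, so $v_t$ is positive. Every unanimity game used belongs to a
coalition containing $r$, so $r$ is a veto player.

Fix $t$ and put $y_k\coloneqq k\Lambda+z_k$. Then $0<y_1<\dots<y_p$. Define
$x_j\coloneqq y_k$ for $j\in T_k$, and choose $x_r$ so that $x(N)=v_t(N)$. By
Theorem \ref{thm:mps}, it suffices to show that $x\in\PK(v_t)$.

We call $x(S)-v_t(S)$ the \emph{slack} of $S$. If $r\notin S$, the slack is
$x(S)$. Every other proper coalition has the form $N\setminus Y$ with
$\emptyset\ne Y\subseteq P_p$, and we denote its slack by $\delta(Y)$. Define
$$\last(Y)\coloneqq\max\{k\mid Y\cap T_k\ne\emptyset\},\qquad
\cl(Y)\coloneqq\bigcup\{D_k\mid Y\cap T_k\ne\emptyset\}.$$
Clearly $Y\subseteq\cl(Y)\subseteq P_{\last(Y)}$. Since $D_l\subseteq P_l$ for
every $l$, we also have $\cl(\cl(Y))=\cl(Y)$.

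\medskip\noindent\emph{Claim. If $\last(Y)=k$, then $\delta(Y)\ge y_k$. For every
$k$, equality holds for some set $Y_k$ with $T_k\subseteq Y_k\subseteq P_k$.}
\medskip

Let $Z\coloneqq\cl(Y)$. The coalition $N\setminus P_{l-1}$ meets $Y$ exactly when
$l\le k$, and $A_j$ meets $Y$ exactly when $j\in Z$. Hence
$v(N)-v(N\setminus Y)=a_k+h(Z)$. As $x(Y)\le x(Z)$ and $\tau_k\ge0$,
\begin{equation}\label{eq:slack}
\delta(Y)=v_t(N)-v_t(N\setminus Y)-x(Y)\ge t_0-\tau_k+a_k+h(Z)-x(Z).
\end{equation}
Equality holds if $k>d$ and $Y=Z$. It also holds if $k\le d$ and $Y=D_k=\{k\}$.

Let $E\coloneqq Z\setminus D_k$, and put $\zeta_j\coloneqq z_l$ for $j\in T_l$.
Then $h_j-x_j=\gamma_j-\zeta_j$. By \eqref{eq:z},
$$t_0-\zeta(D_k)=g_{\pi(k)}-q_kz_k,\qquad b_k-\tau_k=(q_k+1)z_k-\rho_k.$$
So the right-hand side of \eqref{eq:slack} equals $y_k+\Delta$, where
$$\Delta\coloneqq g_{\pi(k)}-\rho_k+\gamma(E)-\zeta(E).$$
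The set $E$ is a union of teams $T_l$ with $\pi(k)<l<k$. If one of them is plain,
then $\gamma(E)\ge nK\ge\zeta(E)$. Since $g_{\pi(k)}\ge\rho_k$, we get
$\Delta\ge0$.

Suppose that all teams in $E$ are folding, and let $T_l$ be one of them. Then
$T_{l-1}\subseteq D_l\subseteq Z$. The team $T_{l-1}$ is plain, so it lies in
$D_k$. This gives $l-1\le\pi(k)$, that is, $l=\pi(k)+1$. Only two possibilities
remain.
\begin{itemize}
\item We have $Z=D_k$ and $\Delta=g_{\pi(k)}-\rho_k$.
\item Step $\pi(k)+1<k$ is folding, $Z=T_k\cup P_{\pi(k)+1}$ and
$\Delta=g_{\pi(k)+1}-\rho_k$.
\end{itemize}
These are exactly the options in \eqref{eq:rho}. Thus $\Delta\ge0$ in each
available case, and $\Delta=0$ in one of them. Let $Y_k$ be the corresponding
set $Z$. It equals its own closure, and for $k\le d$ it is $\{k\}$, because step
$1$ is plain. So \eqref{eq:slack} is tight for $Y_k$, and the claim is proved.

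\medskip
Let $\mu_{ij}\coloneqq-s_{ij}(v_t,x)$ be the least slack of a coalition
containing $i$ but not $j$. For $i\in T_k$, we have $\mu_{ir}=y_k$, attained by
$\{i\}$. By the claim, $\mu_{ri}=y_k$ as well, attained by $N\setminus Y_k$.

Finally, let $i\in T_k$ and $j\in T_l$ be distinct, with $k\le l$. A coalition
containing exactly one of them has slack at least $y_k$. This is clear if it
avoids $r$, and it follows from the claim otherwise. The coalition $\{i\}$ shows
that $\mu_{ij}=y_k$. To see that $\mu_{ji}=y_k$, take $\{j\}$ if $k=l$ and
$N\setminus Y_k$ if $k<l$. Hence $x\in\PK(v_t)$. \qed
\end{proof}

\begin{example}
Let $d=0$ and take three plain steps with size one, address $0$ and constant $0$.
Three players gain $t_0/2$ each, so the veto player loses $t_0/2$. This recovers
the failure of monotonicity for convex games with four players \cite{hokari}.
\end{example}

\begin{proof}[of Theorem \ref{thm:main}]\

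$(1)\rightarrow(3)$: A real piecewise affine function on a cube is a maximum of
minima of its affine pieces \cite{ovchinnikov}. An affine function with rational
slopes is computed by a circuit, and $\max(f,f')=-\min(-f,-f')$. So some circuit
computes $F$. Now apply Lemmas \ref{lem:program} and \ref{lem:game}. They also
give the bound on the number of players.

$(3)\rightarrow(2)$: Let $\beta\in\mathbb R^N$. Adding $\beta(S)$ to every worth
preserves convexity and translates the prekernel by $\beta$. A suitable $\beta$
removes the constant vector.

$(2)\rightarrow(1)$: This follows from Lemma \ref{lem:pl}. \qed
\end{proof}

Note that the game in assertion 2 can again be taken with $S_0=N$. If the affine
pieces of $F$ also have rational constant terms, the constructed games have
rational bounds.

\subsection{Sets of possible payoffs}

The Shapley values of all selections form a convex set, since the Shapley value
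is linear. For the nucleolus, the answer is as follows.

\begin{theorem}\label{thm:shape}
For $m\ge1$ and $X\subseteq\mathbb R^m$, the following are equivalent.
\begin{enumerate}
\item The set $X$ is the projection of $\SK(w)$ onto $m$ players, for some
selection convex game $w$ with rational bounds.
\item The set $X$ is a nonempty connected finite union of rational polytopes.
\end{enumerate}
\end{theorem}
\begin{proof}\

$(1)\rightarrow(2)$: The set $\SK(w)$ is the image of the rational box $\Sel(w)$
under $\nu$, so Lemma \ref{lem:pl} applies.

$(2)\rightarrow(1)$: Write $X$ as a union of rational simplices $X_1,\dots,X_q$.
Since $X$ is connected and repetitions are allowed, we may assume that
consecutive simplices meet. Choose a rational point $c_k\in X_k\cap X_{k+1}$ for
each $k<q$.

Let $d=m-1$. Divide $\Omega$ into cubes of side $1/(3q)$ and triangulate this
grid without new vertices. The $k$th \emph{slab} is given by
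$(k-1)/q\le t_0\le k/q$. In its middle third, pick an $m$-dimensional simplex of
the triangulation and map its vertices onto the vertex set of $X_k$. For
$1\le k<q$, map the grid points with $t_0=k/q$ to $c_k$. Map all remaining grid
points of the $k$th slab to a vertex of $X_k$.

Extend this assignment affinely over each simplex. The resulting map $F$ has
rational affine pieces, and it maps the $k$th slab onto $X_k$. So $F(\Omega)=X$,
and Theorem \ref{thm:main} provides the game. \qed
\end{proof}

Thus the possible payoffs of two players can form a region with any number of
holes. Such holes arise only by projection.

\begin{proposition}
The selection prekernel of a selection convex game is contractible.
\end{proposition}
\begin{proof}
We use a special case of Smale's theorem \cite{smale}: a piecewise affine
surjection between connected finite unions of polytopes is a homotopy equivalence
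if all its fibers are contractible. We apply it to $\nu:\Sel(w)\to\SK(w)$, whose
domain is a box.

The fiber over $x$ is compact. It is closed under pointwise maxima, because each
surplus of a maximum of two games is the maximum of their surpluses. So it has a
greatest element $v^*$. For $v$ in the fiber and $\lambda\ge0$, let
$v^\lambda(S)\coloneqq\max(v(S),v^*(S)-\lambda)$. Then $v\le v^\lambda\le v^*$
and
$$s_{ij}(v^\lambda,x)=\max\big(s_{ij}(v,x),\,s_{ij}(v^*,x)-\lambda\big).$$
Hence $v^\lambda$ is in the fiber. It equals $v^*$ for $\lambda=0$, and it equals
$v$ when $\lambda$ is the largest length of an interval of $w$. This contracts
the fiber. \qed
\end{proof}

\subsection{The range of one player}

The interval Shapley value gives each player the exact range of possible payoffs
\cite[Theorem 8]{bok}. For the nucleolus, this range is hard to find even when
only one interval is nondegenerate.

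\begin{theorem}\label{thm:hard}
Let a positive game $v$ be given by the list of its nonzero dividends, and let
$i$ be a player. Let $w$ be the selection convex game with $\lb w=v$ whose only
uncertain coalition is $N$. It is NP-hard to distinguish whether
$\{x_i\mid x\in\SK(w)\}$ is an interval of length one or a single point. This
holds even if the dividends are integers bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
We reduce from 3-SAT, using the standard encoding of bits by iterates of a tent
map. Take a formula with $q$ variables. We may assume that setting all variables
to false does not satisfy it.

Let $d=0$ and $\theta(y)\coloneqq\min(3y,3-3y,1)$. Define
$$f_1\coloneqq t_0,\qquad f_{k+1}\coloneqq\theta(f_k),\qquad
\xi_k\coloneqq\max(0,\min(1,3f_k-1)).$$
The map $\theta$ sends $[0,1]$ into itself, and it sends each of $[0,1/3]$ and
$[2/3,1]$ onto $[0,1]$. Choosing $f_q,f_{q-1},\dots,f_1$ in this order, we see
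that $(\xi_1,\dots,\xi_q)$ attains every vector in $\{0,1\}^q$.

Give the $k$th variable the value $\xi_k$ and its negation the value $1-\xi_k$.
Let $G$ be the minimum, over all clauses, of the largest value of a literal in
the clause. Put $F\coloneqq\max(0,2G-1)$. Then $F(0)=0$ and $0\le F\le1$. If the
formula is satisfiable, $F$ attains $1$, so its range is $[0,1]$. If $F$ is
positive somewhere, then the formula is satisfied by making exactly the variables
with $\xi_k>1/2$ true. So $F$ vanishes identically for an unsatisfiable formula.

The function $F$ has a circuit of linear size whose constants are integers and
whose gates are bounded by an absolute constant. The construction in Lemma
\ref{lem:program} takes polynomial time and gives integers $b_k$, and $K$ can be
taken to be an absolute constant. Formula \eqref{eq:game} then lists fewer than
$2n$ integer coefficients, each of order $O(n^3)$. By Lemma \ref{lem:game}, the
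payoff of the player in the last team is $F(t_0)$ plus a constant. \qed
\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, the length of the range cannot be
approximated within any factor in polynomial time. This contrasts with Corollary
\ref{cor:test}, which applies to the same games.

\section{Axiomatization}
\label{sec:axioms}

Peleg \cite{peleg} characterized the classical prekernel by nonemptiness,
efficiency, covariance, equal treatment, and the reduced game property together
with its converse. We first extend the reduced game of Davis and Maschler
\cite{dm}.

\begin{definition}\emph{(Reduced interval game)} Let $x(N)\in w(N)$ and
$\emptyset\ne R\subseteq N$. The interval game $w^{R,x}$ on $R$ has
$w^{R,x}(\emptyset)\coloneqq[0,0]$, $w^{R,x}(R)\coloneqq[x(R),x(R)]$, and
otherwise
$$w^{R,x}(S)\coloneqq\Big[\max_{Q\subseteq N\setminus R}\big(\lb w(S\cup Q)-x(Q)
\big),\ \max_{Q\subseteq N\setminus R}\big(\ub w(S\cup Q)-x(Q)\big)\Big].$$
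\end{definition}

The interval of $R$ is degenerate because $x$ already fixes the amount to be
shared. We write $x_R$ for the restriction of $x$ to $R$.

\begin{lemma}\label{lem:reduce}
For distinct $i,j\in R$, we have $s_{ij}(w^{R,x},x_R)=s_{ij}(w,x)$. If $w$ is
selection convex and $x\in\SK(w)$, then $w^{R,x}$ is selection convex.
\end{lemma}
\begin{proof}
The first assertion follows by writing each coalition as $S\cup Q$ with
$S\subseteq R$ and $Q\subseteq N\setminus R$.

For the second, let $w'\coloneqq w^{R,x}$. The vector $x$ lies in the core of a
selection, so $x(S)\ge\lb w(S)$ for all $S$. Therefore the inequality
$\lb w(S\cup Q)-x(Q)\le\lb{w'}(S)$ holds for all $Q\subseteq N\setminus R$ and
all $S\subseteq R$, including $S=\emptyset$ and $S=R$.

Let $S,T\subseteq R$ be incomparable, and let $Q,Q'$ attain the maxima defining
$\ub{w'}(S)$ and $\ub{w'}(T)$. Then $S\cup Q$ and $T\cup Q'$ are incomparable. By
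Theorem \ref{thm:secig},
\begin{align*}
\ub{w'}(S)+\ub{w'}(T)\le{}&\lb w(S\cup T\cup Q\cup Q')-x(Q\cup Q')\\
&+\lb w\big((S\cap T)\cup(Q\cap Q')\big)-x(Q\cap Q')\\
\le{}&\lb{w'}(S\cup T)+\lb{w'}(S\cap T).
\end{align*}
The same theorem shows that $w'$ is selection convex. \qed
\end{proof}

A \emph{solution} on a class $\mathcal G$ assigns a set
$\sigma(w)\subseteq\mathbb R^N$ to each $w\in\mathcal G$ with player set $N$. We
use the following axioms, each required for all games in $\mathcal G$.

\begin{enumerate}
\item Nonemptiness (NE): $\sigma(w)\ne\emptyset$.
\item Efficiency (EFF): $x(N)\in w(N)$ for all $x\in\sigma(w)$.
\item Translation covariance (COV): $\sigma(w+\beta)=\sigma(w)+\beta$ for all
$\beta\in\mathbb R^N$, where $(w+\beta)(S)\coloneqq w(S)+\beta(S)$.
\item Desirability (DES): If $i\neq j$ and
$\lb w(S\cup\{i\})\ge\ub w(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$,
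then $x_i\ge x_j$ for all $x\in\sigma(w)$.
\item Inclusion monotonicity (INC): If $w'(S)\subseteq w(S)$ for all
$S\subseteq N$, then $\sigma(w')\subseteq\sigma(w)$.
\item Reduced game property (RGP): If $x\in\sigma(w)$ and
$\emptyset\ne R\subseteq N$, then $w^{R,x}\in\mathcal G$ and
$x_R\in\sigma(w^{R,x})$.
\item Converse reduced game property (CRGP): Let $n\ge2$ and $x(N)\in w(N)$. If
$w^{R,x}\in\mathcal G$ and $x_R\in\sigma(w^{R,x})$ for every two-element set
$R\subseteq N$, then $x\in\sigma(w)$.
\end{enumerate}

On classical games, DES implies equal treatment and INC is void. The axiom INC is
the usual requirement of interval analysis that more precise data create no new
outcomes.

\begin{theorem}\label{thm:axioms}
\begin{enumerate}
\item On $\mathrm{SeCIG}$, the selection prekernel is the only solution
satisfying NE, EFF, COV, DES, INC and RGP. It also satisfies CRGP.
\item On $\mathrm{IG}$, the bilateral prekernel is the only solution satisfying
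all seven axioms.
\end{enumerate}
\end{theorem}
\begin{proof}
The solution $\BK$ satisfies NE because it contains $\SK$. The axioms EFF, COV
and INC follow from the definition. If the hypothesis of DES holds and $x_i<x_j$,
then $s_{ji}(\ub w,x)<s_{ij}(\lb w,x)$, which violates \eqref{eq:pair}. So DES
holds. Lemma \ref{lem:reduce} gives RGP and CRGP on $\mathrm{IG}$. By Theorem
\ref{thm:coincidence} and Lemma \ref{lem:reduce}, $\SK$ satisfies all seven
axioms on $\mathrm{SeCIG}$.

Now let $\sigma$ satisfy the first six axioms on either class. As in
\cite{peleg}, we pass to games with two players. Take $x\in\sigma(w)$,
$R=\{i,j\}$ and $w'\coloneqq w^{R,x}$. By RGP, $x_R\in\sigma(w')$. Translate $w'$
by the vector with $\beta_i=-\lb{w'}(\{i\})$ and $\beta_j=-\ub{w'}(\{j\})$. Then
COV and DES give
$$x_i-\lb{w'}(\{i\})\ge x_j-\ub{w'}(\{j\}).$$
By Lemma \ref{lem:reduce}, this is inequality \eqref{eq:pair}. Together with EFF,
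we get $\sigma(w)\subseteq\BK(w)$.

For a classical game $v$, we have $\BK(v)=\PK(v)$. This set is a single point if
$v$ is convex or has two players. In these cases NE gives $\sigma(v)=\PK(v)$,
whenever $v$ is in the class. By INC, $\SK(w)\subseteq\sigma(w)$ for every $w$ in
the class which is selection convex or has two players. For all such games
$\SK(w)=\BK(w)$, by Theorem \ref{thm:coincidence} in the first case. So
$\sigma(w)=\SK(w)=\BK(w)$ for them, which proves the first assertion.

For the second, games with one player are selection convex, so let $n\ge2$ and
$x\in\BK(w)$. For every two-element set $R$ we have
$x_R\in\BK(w^{R,x})=\sigma(w^{R,x})$. By CRGP, $x\in\sigma(w)$. \qed
\end{proof}

\begin{note}
On $\mathrm{IG}$, the selection prekernel does not satisfy CRGP. It agrees with
$\BK$ on games with two players, so CRGP would force $\BK\subseteq\SK$, contrary
to Proposition \ref{prop:cig}.
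\end{note}

\section{Conclusion and future research}

We obtained the following picture of the prekernel of selection convex games.

\begin{itemize}
\item The payoffs of a group of players can depend on the uncertain worths
through any piecewise affine map with rational slopes (Theorem \ref{thm:main}).
This determines the possible payoff sets for rational data (Theorem
\ref{thm:shape}) and makes payoff ranges NP-hard to compute from dividends
(Theorem \ref{thm:hard}).
\item A complete payoff vector can be tested one pair of players at a time
(Theorem \ref{thm:coincidence}).
\item Peleg's characterization has an interval counterpart. On general interval
games it leads to the bilateral prekernel (Theorem \ref{thm:axioms}).
\end{itemize}

Our games have dividends on large coalitions. We do not know whether universality
persists for positive games whose dividends are confined to coalitions of bounded
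size. It also remains open which contractible polyhedra occur, up to
homeomorphism, as entire selection prekernels of selection convex games.

\end{document}
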